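# Robust Minimum Cost Flows Under Consistent Flow Constraints: Hubs, Exact Matching, and a Trichotomy for the Fixed Arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust minimum cost flow problem under consistent flow constraints (RobMCF≡) asks for one integral flow per demand scenario. The flows must agree on a given set of fixed arcs, and the largest of their costs is minimized. Büsing, Koster and Schmitz solve the problem in polynomial time for a constant number of fixed arcs. We determine how far this restriction on the fixed arcs can be relaxed.

The deciding quantity is the number $\tau$ of *hubs*, that is, of vertices needed to cover the fixed arcs. With three scenarios, feasibility is strongly NP-complete for $\tau=1$. With two scenarios and any fixed $\tau\ge2$, feasibility is polynomial-time equivalent to bipartite exact matching, even on acyclic networks with a unique source and a unique sink. For two scenarios, unit capacities and digraphs of size $m$, it can be decided in randomized time $\tilde O(m^{\tau+2})$. For $\tau\ge3$, time $O(m^{\tau-1-\varepsilon})$ would refute the Strong Exponential Time Hypothesis. For two scenarios and fixed $\tau\ge1$, minimizing the cost is NP-hard but admits a randomized fully polynomial-time approximation scheme. Together, these results classify all subgraph-closed restrictions on the undirected graph of fixed arcs.

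## 1 Introduction

Büsing, Koster and Schmitz (2020) introduced the RobMCF≡ problem to model transport that is contracted before the demand is known. Contracted connections are represented by fixed arcs, whose flow must be the same in all scenarios. The remaining arcs can react to the demand. They show that the problem is solvable in polynomial time for a constant number of fixed arcs, and that it is strongly NP-hard in general, even for two scenarios with a unique source and a unique sink.

This leaves a natural range open. A company may hold many contracts that all start or end at a few depots. For example, it may subcontract only the first and the last leg of its transport, so that every fixed arc leaves the source or enters the sink. The known algorithm does not run in polynomial time on such instances. The known strong hardness proof does not cover them either, since its fixed arcs are pairwise disjoint. We call vertices that together meet all fixed arcs *hubs*.

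Our first result classifies every subgraph-closed class of graphs that the fixed arcs may form. Membership in the class is the only restriction on the digraph.

| Class of graphs | Two scenarios, or a unique source and sink | Three or more arbitrary scenarios |
|---|---|---|
| finite | polynomial | polynomial |
| infinite, boundedly many hubs | feasibility in RP; optimization NP-hard, with a randomized FPTAS | feasibility strongly NP-complete |
| unboundedly many hubs | feasibility strongly NP-complete | feasibility strongly NP-complete |

The first and last rows follow readily from the work of Büsing et al. The middle row is new, and we describe its tractable half more precisely. With one hub, a linear program decides feasibility. With two hubs, even if they are the source and the sink, feasibility is equivalent to bipartite exact matching. For unit capacities and $\tau\ge3$ hubs, the optimal exponent of the running time lies between $\tau-1$ and $\tau+2$, assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms.

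Section 2 reviews earlier work. Section 3 fixes the notation and gives two transformations. We prove the lower bounds in Section 4 and the algorithmic results in Section 5. Section 6 combines them into the classification, and Section 7 concludes.

## 2 Related Work

We use three results of Büsing et al. (2020), numbered as in their preprint.

- For prescribed integral flow values on the fixed arcs, an optimal completion is found by one minimum cost flow computation per scenario (Lemma 1).
- With a unique source and a unique sink, a solution for the smallest and the largest demand extends in polynomial time to all scenarios at the same cost (Lemma 2).
- Feasibility is strongly NP-complete for two scenarios on acyclic networks with a unique source and a unique sink (Theorem 2).

Their Corollary 2 is the algorithm for a constant number of fixed arcs. Their other algorithms require the whole digraph to be series-parallel, as do the new algorithms in their study of the uncapacitated problem (Büsing et al. 2022). Neither paper considers hubs. Classifying a routing problem by a pattern graph goes back to Fortune et al. (1980).

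The exact matching problem is due to Papadimitriou and Yannakakis (1982). Mulmuley et al. (1987) show that it lies in RP. A preprint of Du (2026) announces a deterministic polynomial algorithm for bipartite graphs; we do not rely on it. Jia et al. (2023) prove that the convex hull of the exact matchings of a bipartite graph can have exponential extension complexity.

Camerini et al. (1992) solve flow problems with exact side constraints in randomized pseudo-polynomial time. The closest work to our algorithms is that of Lassota and Ligthart (2025). They reduce matching and flow problems with a constant number of additional rows to exact matching, for binary capacities but unary coefficients and costs. They also prove W[1]-hardness using disjoint even cycles. Once the robust problem has been brought into their form, our Section 5.1 follows the same route. Our SETH bound combines such a cycle encoding with a theorem of Abboud et al. (2022).

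Papadimitriou and Yannakakis (2000) turn exact pseudo-polynomial algorithms into multiobjective approximation schemes by rounding the costs. This requires variables of polynomial range. Our Lemma 5 removes that requirement for the problem at hand, so both capacities and costs may be encoded in binary.

## 3 Hubs in the RobMCF≡ Problem

### 3.1 Definitions and Notation

Let $G=(V,A)$ be a loopless digraph, possibly with parallel arcs, of size $m=|V|+|A|$. Every arc is either *fixed* or *free*. Capacities $u$ and costs $c$ are nonnegative integers encoded in binary. Each scenario $\lambda\in\Lambda$ has integral balances $b^\lambda$ that sum to zero. For $f:A\to\mathbb R$, let $\partial f(v)$ be the outflow minus the inflow at $v$. We write $[n]=\{1,\dots,n\}$.

**Definition 1 (RobMCF≡).** A *robust flow* is a tuple $(f^\lambda)_{\lambda\in\Lambda}$ of integral vectors with $0\le f^\lambda\le u$ and $\partial f^\lambda=b^\lambda$ that agree on every fixed arc $a$. Their common value $\ell(a)$ is the *load* of $a$. The RobMCF≡ problem asks for a robust flow minimizing $\max_\lambda c(f^\lambda)$, where $c(f)=\sum_a c(a)f(a)$. *Feasibility* is the question whether a robust flow exists.

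A network has a *unique source* $s$ if $s$ is the only vertex of positive balance in every scenario. A *unique sink* is defined likewise. By Lemma 2 of Büsing et al., polynomial algorithms for two scenarios extend to any number of scenarios when source and sink are unique.

**Definition 2 (Pattern, hubs).** The *pattern* of an instance is the simple undirected graph, without isolated vertices, whose edges are the vertex pairs joined by a fixed arc. The instance *has $\tau$ hubs* if its pattern has a vertex cover of size at most $\tau$.

For fixed $\tau$, such a cover can be found in linear time by branching on uncovered arcs.

**Definition 3 (Colored Matching).** We are given a bipartite graph $(L\cup R,E)$ with $|L|=|R|=n\ge1$, a partition of $E$ into color classes $E_1,\dots,E_\tau$, and integers $0\le k_i\le|E_i|$ with sum $n$. A solution is a perfect matching with exactly $k_i$ edges of each class $E_i$. The case $\tau=2$ is *Bipartite Exact Matching*.

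### 3.2 Structural Results

The natural formulation for two scenarios consists of two flow problems coupled by one equation per fixed arc. Our first lemma reduces the number of coupling equations to $\tau-1$. It joins the first network to a reversed copy of the second, a device familiar from the intersection of gammoids.

**Lemma 1.** *Given an instance with two scenarios and a set of at most $\tau$ hubs, $\tau\ge1$, one can compute in polynomial time a polytope*
$$Q=\{z\in\mathbb R^p: Nz=r,\ Wz=\beta,\ 0\le z\le\bar u\}$$
*with integral data, and vectors $c^1,c^2\in\mathbb Z^p_{\ge0}$, such that:*

1. *$N$ is the incidence matrix of a loopless digraph, and $W$ has at most $\tau-1$ rows, with entries in $\{0,\pm1\}$;*
2. *$p\le2|A|$ and $\sum_j\bar u_j\le2\sum_a u(a)$;*
3. *the points of $Q$ correspond bijectively to the fractional robust flows, integral points correspond to integral flows, and $c^\lambda z=c(f^\lambda)$.*

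*Proof.* Assign every fixed arc $a$ to a hub $h(a)$ among its ends, and let $v(a)$ be its other end. Put $\sigma(a)=1$ if $a$ leaves $h(a)$, and $\sigma(a)=-1$ otherwise. Let $H$ be the set of hubs to which some arc is assigned.

We use variables $f^1(a),f^2(a)$ for the free arcs, $\ell(a)$ for the fixed arcs, and $y_h$ for $h\in H$. The latter are defined by
$$y_h=\sum_{a:\,h(a)=h}\sigma(a)\ell(a).\tag{1}$$
Set $y_v=0$ for $v\notin H$. The balance constraints then read
$$\partial f^\lambda_{\rm free}(v)+y_v-\sum_{a:\,v(a)=v}\sigma(a)\ell(a)=b^\lambda(v)\qquad(v\in V,\ \lambda\in[2]),\tag{2}$$
where $f^\lambda_{\rm free}$ is the flow on the free arcs.

Multiply the rows of (2) with $\lambda=2$ by $-1$. Every variable now occurs in exactly two rows of (2), once with coefficient $+1$ and once with $-1$:

- $f^\lambda(a)$ occurs in the rows of the two ends of $a$ in scenario $\lambda$;
- $\ell(a)$ occurs in the two rows of $v(a)$;
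- $y_h$ occurs in the two rows of $h$.

Thus (2) has the form $Nz=r$. The rows of (2) with $\lambda=1$ add up to $\sum_hy_h=\sum_a\sigma(a)\ell(a)$, which is the sum of the equations (1). If $H\ne\emptyset$, we may therefore drop one equation of (1). The others form $Wz=\beta$.

By (1), $y_h$ lies in an interval with integral ends whose length is the total capacity assigned to $h$. We impose these bounds and shift $y_h$ so that its lower bound is zero. The vector $c^\lambda$ has entry $c(a)$ at $f^\lambda(a)$ and at $\ell(a)$, and zero elsewhere. All three claims follow. ∎

Incidence matrices are totally unimodular, so the case $\tau=1$ is immediate.

**Corollary 1.** *With two scenarios and one hub, a robust flow exists if and only if a fractional one exists.*

For the lower bounds, we need to pass to a unique source and a unique sink without creating new hubs.

**Lemma 2.** *Consider an acyclic instance with unit capacities and two scenarios, where $b^1\neq0$. Let $s\ne t$ be vertices such that*

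- *all arcs at $s$ are fixed and leave $s$, and $b^1(s)=b^2(s)\ge0$;*
- *all arcs at $t$ are fixed and enter $t$, and $b^1(t)=b^2(t)\le0$.*

*By changing the balances and adding $O(\|b^1\|_1+\|b^2\|_1)$ vertices and arcs, one obtains an acyclic instance with unit capacities, unique source $s$ and unique sink $t$. The new arcs have cost zero, and every new fixed arc leaves $s$ or enters $t$. The robust flows of the new instance are exactly those of the old one, extended by constant values on the new arcs.*

*Proof.* For every $v\notin\{s,t\}$, add the following.

- For each unit of supply of $v$ in scenario 1: a new vertex $x$, a fixed arc $(s,x)$, and free arcs $(x,t)$ and $(x,v)$.
- For each unit of demand of $v$ in scenario 1: a new vertex $x$, a fixed arc $(x,t)$, and free arcs $(s,x)$ and $(v,x)$.
- For each unit of supply of $v$ in scenario 2: a free arc $(s,v)$.
- For each unit of demand of $v$ in scenario 2: a free arc $(v,t)$.

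No arc enters $s$ or leaves $t$, so no new arc lies on a cycle.

Let $S^\lambda$ and $D^\lambda$ be the total supply and demand outside $\{s,t\}$. The balances of $s$ and $t$ do not depend on the scenario, so $S^1-D^1=S^2-D^2$. Hence the same number
$$\Delta=D^1+S^2=S^1+D^2$$
of free arcs leave $s$ and enter $t$. The new instance sends $d^1=b^1(s)+S^1$ units from $s$ to $t$ in scenario 1, and $d^2=d^1+\Delta$ units in scenario 2.

Consider a robust flow of the new instance. The fixed arcs at $s$ and $t$ carry the same amount in both scenarios. The $\Delta$ additional units therefore force $(f^1,f^2)=(0,1)$ on every free arc at $s$ or $t$. Conservation at a new vertex $x$ then forces load 1 on its fixed arc, and values $(1,0)$ on the arc between $x$ and $v$.

With these values, the new arcs deliver exactly $b^\lambda(v)$ net units to each old vertex $v\notin\{s,t\}$ in scenario $\lambda$. The old arcs must carry $d^1-S^1=b^1(s)$ units out of $s$ and $d^1-D^1=-b^1(t)$ units into $t$. The remaining constraints are thus exactly those of the old instance. ∎

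## 4 Complexity for Networks with Few Hubs

We begin by showing that $\tau$ hubs can count $\tau$ colors in a matching.

**Theorem 1.** *Let $\tau\ge2$. From a Colored Matching instance with $\tau$ colors, one can construct in near-linear time an acyclic RobMCF≡ instance of size $O(|E|+n+\tau)$ with unit capacities, two scenarios, a unique source, a unique sink and $\tau$ hubs. An affine bijection maps the incidence vectors of the solutions to the robust flows. For $\tau=2$, every fixed arc leaves the source or enters the sink.*

*Proof.* Take the vertex set $E\cup L\cup R\cup\{h_1,\dots,h_\tau\}$, and put $s=h_1$ and $t=h_\tau$. The arcs are

- two free arcs from every $e\in E$, one to its end in $L$ and one to its end in $R$;
- a fixed arc $(h_i,e)$ for every $e\in E_i$ with $i<\tau$;
- a fixed arc $(e,t)$ for every $e\in E_\tau$.

In both scenarios, $h_i$ has balance $k_i$ for $i<\tau$, every $e\in E_\tau$ has balance 1, and $t$ has balance $k_\tau-|E_\tau|$. In scenario 1 the vertices of $L$ have balance $-1$, and in scenario 2 those of $R$ do. All other balances are zero.

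Given a robust flow, put $x_e=\ell(h_i,e)$ for $e\in E_i$ with $i<\tau$, and $x_e=1-\ell(e,t)$ for $e\in E_\tau$. In both scenarios, exactly $x_e\in\{0,1\}$ units leave $e$ on free arcs. The vertices of $L\cup R$ have no outgoing arcs. In scenario 1, these units must therefore go to $L$, and every vertex of $L$ receives one. In scenario 2 the same holds for $R$. So $x$ is the incidence vector of a perfect matching, and the flow is an affine function of $x$.

The balance constraint at $h_i$ says that $\sum_{e\in E_i}x_e=k_i$, for every $i\in[\tau]$. Conversely, every solution $x$ defines a robust flow by the same formulas. Applying Lemma 2 completes the construction. ∎

The convex hull of the robust flows is thus affinely isomorphic to the convex hull of the exact matchings. The theorem of Jia et al. (2023) gives an unconditional limit to Corollary 1.

**Corollary 2.** *The convex hull of the robust flows has no extended formulation of polynomial size. This holds even for acyclic networks with unit capacities, two scenarios, a unique source and a unique sink, in which every fixed arc leaves the source or enters the sink.*

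Next, we bound the price of additional hubs. SETH asserts that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\varepsilon)n})$. Abboud et al. (2022) prove the following: under SETH, for every $\varepsilon>0$ there is a $\delta>0$ such that Subset Sum with $q$ numbers and target $T$ cannot be solved in time $O(T^{1-\varepsilon}2^{\delta q})$. If SETH is assumed for randomized algorithms, their bound and ours hold for randomized algorithms too.

**Theorem 2.** *Assume SETH, and fix $\tau\ge3$ and $\varepsilon>0$. Feasibility with $\tau$ hubs cannot be decided in time $O(m^{\tau-1-\varepsilon})$. This holds even for acyclic networks with unit capacities, two scenarios, a unique source and a unique sink.*

*Proof.* Put $\gamma=\tau-1\ge2$. We may assume $\varepsilon\le1/2$. Let $a_1,\dots,a_q\in[T]$ be a Subset Sum instance with target $T$. Put $D=\lfloor T^{1/\gamma}\rfloor+1$. Since $T<D^\gamma$, we can write
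$$a_j=\sum_{i=1}^{\gamma}a_{ji}D^{i-1},\qquad 0\le a_{ji}<D.$$

For every $j$, create a separate cycle with $2\gamma D$ edges. Choose one of its two perfect matchings, and give color $i$ to $a_{ji}$ of the $\gamma D$ edges of this matching, for each $i\in[\gamma]$. All other edges receive color $\tau$.

A perfect matching of the whole graph corresponds to the set $J\subseteq[q]$ of cycles in which it uses the chosen matching. It has $k_i=\sum_{j\in J}a_{ji}<qD$ edges of color $i\in[\gamma]$. The set $J$ solves the Subset Sum instance if and only if
$$\sum_{i=1}^\gamma k_iD^{i-1}=T.\tag{3}$$

In (3), the values $k_1,\dots,k_{i-1}$ determine $k_i$ modulo $D$. So (3) has at most $q^\gamma$ solutions with $0\le k_i<qD$, and they can be listed digit by digit. For each of them, put $k_\tau=q\gamma D-\sum_{i\le\gamma}k_i$. Discard the vector unless $0\le k_i\le|E_i|$ for all $i\in[\tau]$, and otherwise apply Theorem 1.

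We obtain at most $q^\gamma$ networks of size $O(qD)$. One of them is feasible if and only if the Subset Sum instance is solvable. An algorithm with running time $O(m^{\gamma-\varepsilon})$ would therefore solve Subset Sum in time
$$q^{O(1)}D^{\gamma-\varepsilon}=q^{O(1)}\,T^{1-\varepsilon/\gamma}.$$
This includes the construction time, since $\gamma-\varepsilon\ge3/2$. It contradicts the theorem of Abboud et al. ∎

A third scenario has a much stronger effect than additional hubs. Like Büsing et al., we reduce from $(3,B2)$-SAT, in which each clause has three literals and each literal occurs exactly twice. This problem is NP-complete (Berman et al. 2003).

**Theorem 3.** *Feasibility is strongly NP-complete for three scenarios and one hub. This holds even for acyclic networks with unit capacities, a unique source and only two sinks, in which all fixed arcs leave the source.*

*Proof.* A robust flow can be checked in polynomial time. Now consider a $(3,B2)$-SAT formula with $n$ variables and $q$ clauses. It has $4n=3q$ literal occurrences. We create a source $s$, sinks $t_1,t_2$, and the following vertices and unit capacity arcs.

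- For each occurrence $o$, there are vertices $o$ and $o'$, a fixed arc $(s,o)$, and a free arc $(o,o')$.
- For each clause $C$, there is a vertex $C$, two parallel free arcs $(s,C)$, and a free arc $(C,o)$ for each of its three occurrences $o$.
- For each variable, let $P_0,P_1$ be its positive and $N_0,N_1$ its negative occurrences. For $i,j\in\{0,1\}$, there is a *conflict vertex* $w_{ij}$ with free arcs $(P_i',w_{ij})$ and $(N_j',w_{ij})$. It has *type* 1 if $i=j$, and type 2 otherwise. A conflict vertex of type $\lambda$ has one free arc to $t_\lambda$.

Every vertex $o'$ is adjacent to exactly one conflict vertex of each type. Scenario $\lambda\in[2]$ sends $q$ units from $s$ to $t_\lambda$. Scenario 3 sends $2n$ units from $s$ to each sink, that is, $3q$ units in total.

Suppose that the formula is satisfiable. Fix a satisfying assignment, select one true occurrence in each clause, and put load 1 exactly on the arcs to the selected occurrences. In scenario $\lambda\in[2]$, each selected occurrence forwards its unit through its conflict vertex of type $\lambda$. No two selected occurrences are complementary, so no conflict vertex is used twice.

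In scenario 3, each clause vertex receives two units and passes them to its unselected occurrences. Every occurrence then holds one unit. We route the unit of $P_i$ through $w_{ii}$ and that of $N_j$ through $w_{1-j,j}$. Each conflict vertex is used once, so each sink receives $2n$ units.

Conversely, consider a robust flow, and let $S$ be the set of occurrences with load 1. Scenario 1 gives $|S|\le q$. In scenario 3, the source sends $3q$ units, while its free arcs have total capacity $2q$. Hence $|S|=q$, and every clause vertex forwards two units in that scenario. Each occurrence can pass only one unit, so each clause has at most one occurrence in $S$. As $|S|=q$, it has exactly one.

Suppose that $S$ contains two complementary occurrences. They share a conflict vertex, say of type $\lambda$. In scenario $\lambda$, the other sink receives nothing, so no flow enters a conflict vertex of the other type. Both units must then pass through the shared vertex, whose only outgoing arc has capacity one. This is impossible. Setting the literals of $S$ to true therefore satisfies the formula. ∎

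For two scenarios and one hub, it is the objective function that causes hardness. We adapt the usual Partition reduction for min–max assignment (see Kouvelis and Yu 1997). The digraph in this reduction is not acyclic.

**Theorem 4.** *The RobMCF≡ problem is NP-hard for one hub, two scenarios, unit capacities, a unique source and a unique sink.*

*Proof.* Let $a_1,\dots,a_q$ be a Partition instance with sum $2w$. Take $q$ disjoint 4-cycles and choose two adjacent edges $e_j,e_j'$ in the $j$-th cycle. Every perfect matching contains exactly one of $e_j,e_j'$, and these choices are independent.

Apply Theorem 1 with $E_1=E$ and $E_2=\emptyset$. Assign cost $a_j$ to the arc from $e_j$ to $L$ and to the arc from $e_j'$ to $R$. All other arcs have cost zero. The robust flow of a perfect matching $M$ has
$$c(f^1)=\sum_{j:\,e_j\in M}a_j,\qquad c(f^2)=2w-c(f^1).$$
So the optimum equals $w$ if and only if a partition exists.

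It remains to merge the two hubs. Add a vertex $h$, and replace $s$ and $t$ by $h$ in all fixed arcs. Then add $d^1$ parallel fixed arcs $(s,h)$ and $d^1$ parallel fixed arcs $(h,t)$, all of unit capacity and cost zero.

Every robust flow of the previous network carries $d^1$ units on the fixed arcs at $s$, and likewise at $t$. It therefore gives a robust flow of the new network with the same cost. Conversely, the free arcs at $s$ and $t$ are still forced as in Lemma 2, and so are the arcs at the vertices added there. The proof of Theorem 1 again shows that $x$ is a perfect matching, because that step uses only the constraints at $E\cup L\cup R$. The optimum is unchanged, and $h$ meets every fixed arc. ∎

## 5 RobMCF≡ Problem with Two Scenarios and Few Hubs

Throughout this section, $\tau\ge1$ is fixed and $Q$ is the polytope of Lemma 1. Section 5.1 shows that Theorems 1 and 2 are close to the truth, and Section 5.2 treats the costs.

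### 5.1 Deciding Feasibility

We need two standard tools, whose proofs we include. The first translates flows into matchings.

**Lemma 3.** *Let $N$ be the incidence matrix of a loopless digraph. Consider the system $Nz=r$, $0\le z\le\bar u$ with integral data, and let $n=\sum_j\bar u_j$.*

1. *One can either recognize that the system has no solution, or construct a simple bipartite graph with $n$ vertices on each side and some edges labeled by arcs. The integral solutions are then exactly the vectors that count the labels in a perfect matching.*
2. *Add a constant number of equations with integral coefficients of absolute value at most $\omega$. The existence of an integral solution reduces to one Bipartite Exact Matching instance, in time polynomial in $n$, $\omega$ and the input length. A solution can be found from polynomially many such instances.*

*Proof.* 1. Put $q(v)=r(v)+\sum_{j\text{ enters }v}\bar u_j$. There is no solution if some $q(v)$ is negative or if $\sum_vr(v)\ne0$. Otherwise, take $\bar u_j$ copies of each arc $j$ on the left and $q(v)$ copies of each vertex $v$ on the right. Join each copy of $j$ to all copies of its tail by edges labeled $j$, and to all copies of its head by unlabeled edges.

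If $z_j$ copies of each arc $j$ are assigned to its tail and the rest to its head, then $v$ receives $(Nz)_v+q(v)-r(v)$ copies. A perfect matching with this assignment exists exactly when $Nz=r$.

2. Let the equations be $w_iz=\beta_i$. We may assume $|\beta_i|\le n\omega$, since there is no solution otherwise. Then $|w_iz-\beta_i|\le2n\omega$, so the equations are equivalent to the single equation
$$\sum_i(2n\omega+1)^{i-1}(w_iz-\beta_i)=0.$$
By part 1, we seek a perfect matching of prescribed weight, for polynomially bounded edge weights. Add a common constant to make all weights positive, and adjust the target.

Replace each edge of weight $w$ by a path with $2w-1$ edges, colored alternately red and blue, with red ends. A perfect matching uses either all $w$ red edges of the path or all of its blue edges. These two options correspond to using and not using the original edge. The weight thus becomes the number of red edges. A solution is found by deleting edges one at a time as long as the answer remains positive. ∎

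For unit capacities, part 1 and the determinant method give an almost matching upper bound for Theorem 2.

**Theorem 5.** *For two scenarios, unit capacities and fixed $\tau\ge1$, feasibility with $\tau$ hubs can be decided in randomized time $\tilde O(m^{\tau+2})$ with one-sided error.*

*Proof.* Reject if some balance exceeds $m$ in absolute value. Otherwise, Lemma 1 and part 1 of Lemma 3 give, in time $\tilde O(m^2)$, a bipartite graph with $n\le2m$ vertices per side. The case $n=0$ is trivial.

Form an $n\times n$ matrix over indeterminates $\xi_e$, one per edge, and $\zeta_i$, one per row of $W$. An edge $e$ labeled $j$ has entry $\xi_e\prod_i\zeta_i^{W_{ij}+1}$. An unlabeled edge has entry $\xi_e\prod_i\zeta_i$, and a non-edge has entry zero.

Distinct perfect matchings yield distinct monomials in $\xi$. So, over any field, the coefficient of $\prod_i\zeta_i^{\beta_i+n}$ in the determinant is a nonzero polynomial in $\xi$ if and only if $Q$ contains an integral point. This polynomial has degree at most $n$.

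Choose the $\xi_e$ at random in a prime field of size between $4n$ and $8n$. By the Schwartz–Zippel lemma, a nonzero coefficient vanishes with probability at most $1/4$. The determinant has degree at most $2n$ in each $\zeta_i$. We therefore obtain the coefficient by interpolation from at most $(2n+1)^{\tau-1}$ evaluations, each of which takes $O(n^3)$ field operations. ∎

For binary capacities, we use the proximity argument of Cook et al. (1986). Put $\kappa=p^{\tau-1}$. Expanding along the rows of $W$ shows that all subdeterminants of $\binom NW$ have absolute value at most $\kappa$.

Let $x,z\in Q$. Consider the cone of kernel vectors of $\binom NW$ whose nonzero entries have the signs of the corresponding entries of $x-z$. In particular, these vectors vanish wherever $x-z$ does. By Cramer's rule, the cone is generated by integral vectors of maximum norm at most $\kappa$. Carathéodory's theorem gives a decomposition
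$$x-z=\sum_{k}\mu_kg_k,\qquad\mu_k\ge0,\tag{4}$$
into at most $p$ such generators. Since no cancellation occurs in (4),
$$z+\sum_k\nu_kg_k\in Q\qquad\text{whenever }0\le\nu_k\le\mu_k\text{ for all }k.\tag{5}$$

**Lemma 4.** *Let $x,z\in Q$, with $z$ integral. There is an integral $z'\in Q$ with $\|z'-x\|_\infty\le p\kappa$ such that $z_j'=x_j$ whenever $z_j=x_j$.*

*Proof.* Take $z'=z+\sum_k\lfloor\mu_k\rfloor g_k$ in (4), and apply (5). ∎

**Theorem 6.** *For every fixed $\tau\ge2$, feasibility with two scenarios and $\tau$ hubs is equivalent to Bipartite Exact Matching under deterministic polynomial-time many-one reductions. In particular, it lies in RP. The equivalence persists for the restricted networks of Theorem 1.*

*Proof.* Theorem 1 gives one reduction. For the other, compute a point $x\in Q$ by linear programming. If there is none, the instance is infeasible. By Lemma 4, it suffices to look for an integral point within distance $p\kappa$ of $x$. After an integral shift, all variables then have lower bound zero and upper bound at most $2p\kappa$. Part 2 of Lemma 3 applies. ∎

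### 5.2 Approximating the Cost

Lemma 4 does not suffice for approximation, since the rounding may change the cost by much more than an $\varepsilon$-fraction of the optimum. We instead construct a short list of fractional points such that a near-optimal integral point lies close to one of them.

Let $Q\ne\emptyset$ and let $K$ be a positive integer. For $i=0,\dots,K$, let $x^i$ be any minimizer over $Q$ of the weighted cost
$$w^i=\Big(1-\frac iK\Big)c^1+\frac iK\,c^2.$$
Define
$$X=\Big\{(1-\theta)x^i+\theta x^{i+1}:\ 0\le i<K,\ \theta\in\{0,\tfrac1K,\dots,1\}\Big\},$$
and put $\Gamma=p\kappa K$ and $\rho=p\kappa(\Gamma+1)$.

**Lemma 5.** *Suppose that $c^\lambda_j\bar u_j\le B$ for all $j$ and $\lambda$. For every integral $z\in Q$, there are $x\in X$ and an integral $z'\in Q$ with*
$$\|z'-x\|_\infty\le\rho\qquad\text{and}\qquad c^\lambda z'\le c^\lambda z+\frac{4pB}K\quad(\lambda\in[2]).$$

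*Proof.* Put $\eta=pB/K$. Both costs take values in $[0,pB]$ on $Q$.

Decompose $x^i-z$ as in (4), and let $y^i$ be the sum of the terms with $\mu_k\ge\Gamma$. By (5), both $z+y^i$ and $x^i-y^i$ lie in $Q$. We record four properties.

- (a) $\|z+y^i-x^i\|_\infty\le p\kappa\Gamma$, because the omitted terms have $\mu_k<\Gamma$.
- (b) $w^iy^i\le0$, because $x^i$ minimizes $w^i$ and $x^i-y^i\in Q$.
- (c) $|c^\lambda y^i|\le pB$ and $|c^\lambda(y^{i+1}-y^i)|\le pB$, because these vectors are differences of points of $Q$.
- (d) If $y^i_j\neq0$, then $c^\lambda_j\le B/\Gamma$. Indeed, the $g_k$ are integral and do not cancel, so $\bar u_j\ge|y_j^i|\ge\Gamma$.

List the vectors $y=(1-\theta)y^i+\theta y^{i+1}$ in increasing order of $i+\theta$, with $i$ and $\theta$ as in the definition of $X$. By (b) and (c), each of them satisfies
$$w^iy\le\theta\,(w^i-w^{i+1})y^{i+1}=\frac\theta K(c^1-c^2)y^{i+1}\le2\eta.$$
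As $w^i$ is a convex combination of $c^1$ and $c^2$, it follows that
$$\min\{c^1y,\ c^2y\}\le2\eta.\tag{6}$$
By (c), each cost changes by at most $\eta$ between consecutive vectors of the list.

The first vector satisfies $c^1y^0\le0$ by (b). Let $y$ be the last vector of the list with $c^1y\le2\eta$. If it is the final vector $y^K$, then $c^2y\le0$ by (b). Otherwise, (6) shows that its successor has second cost at most $2\eta$, so $c^2y\le3\eta$. In both cases, $c^\lambda y\le3\eta$ for $\lambda\in[2]$.

The point $z+y$ lies in $Q$ by convexity. By (a), it is within distance $p\kappa\Gamma$ of the point $x\in X$ with the same $i$ and $\theta$. Lemma 4, applied to $z+y$ and $z$, gives an integral $z'\in Q$ within distance $p\kappa$ of $z+y$. Hence $\|z'-x\|_\infty\le\rho$.

Moreover, $z'$ differs from $z+y$ only in coordinates with $y_j\ne0$. By (d), this last step changes each cost by at most $p\cdot p\kappa\cdot B/\Gamma=\eta$. The total increase is at most $4\eta$. ∎

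The radius $\rho$ depends on neither the capacities nor the costs. Within this radius, we can afford to round the costs.

**Algorithm 1.**

*Input:* An instance with two scenarios and $\tau$ hubs, and $\varepsilon\in(0,1]$.

*Output:* A robust flow, or the statement that none exists.

*Method:* Put $K=\lceil10p/\varepsilon\rceil$. Perform steps 1–3 for $B=1,2,4,\dots$, up to and including the first such value with $B\ge\sum_ac(a)u(a)$.

1. Starting from $Q$, lower each $\bar u_j$ to the largest integer not exceeding it that satisfies $c^\lambda_j\bar u_j\le B$ for both $\lambda$. Call the polytope $Q_B$. If it is empty, skip this value of $B$. Otherwise compute the set $X$ for $Q_B$.
2. Put $\delta=B/(2\rho K)$. Let $\tilde c^\lambda_j=\lceil c^\lambda_j/\delta\rceil$ if $\bar u_j>0$, and $\tilde c^\lambda_j=0$ otherwise.
3. For each $x\in X$, define $l$ by $l_j=\max\{0,\lceil x_j-\rho\rceil\}$. For all $\alpha_1,\alpha_2\in\{0,\dots,4p\rho^2K\}$, search for an integral $z\in Q_B$ with $\|z-x\|_\infty\le\rho$ and $\tilde c^\lambda(z-l)=\alpha_\lambda$ for $\lambda\in[2]$.

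Return the cheapest robust flow found. If none is found, report infeasibility.

**Theorem 7.** *Fix $\tau\ge1$, and consider instances with two scenarios and $\tau$ hubs. Given an oracle for Bipartite Exact Matching, Algorithm 1 finds a robust flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ whenever a robust flow exists. Its running time is polynomial in $1/\varepsilon$ and the binary input length. Consequently, there is a randomized FPTAS, which succeeds with probability at least $2/3$.*

*Proof.* The numbers $K$, $\rho$ and $|X|$ are polynomial in $m/\varepsilon$, and polynomially many values of $B$ are tried. If $\bar u_j>0$, then $c^\lambda_j\le B$, and thus $\tilde c^\lambda_j\le2\rho K$. In step 3, every entry of $z-l$ lies in $[0,2\rho]$. So the pairs $(\alpha_1,\alpha_2)$ cover all possible rounded costs. Each search has at most $\tau+1$ additional equations and is handled by Lemma 3.

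Let $z^*$ be an optimal integral point, and consider the least power of two with $B\ge\max\{1,\mathrm{OPT}\}$. Costs are nonnegative, so $c^\lambda_jz_j^*\le B$ and hence $z^*\in Q_B$. Lemma 5, applied to $Q_B$, yields $x\in X$ and an integral $z'\in Q_B$ within distance $\rho$ of $x$ such that $c^\lambda z'\le\mathrm{OPT}+4pB/K$.

For this $x$, step 3 finds a point $z''$ with the same rounded costs as $z'$. Therefore
$$c^\lambda(z''-l)\le\delta\,\tilde c^\lambda(z''-l)=\delta\,\tilde c^\lambda(z'-l)\le c^\lambda(z'-l)+2\rho p\delta.$$
Since $2\rho p\delta=pB/K$, we obtain
$$c^\lambda z''\le\mathrm{OPT}+5pB/K\le\mathrm{OPT}+\varepsilon B/2.$$
If $\mathrm{OPT}\ge1$, then $B\le2\,\mathrm{OPT}$, which gives the claim. If $\mathrm{OPT}=0$, then $B=1$, and the integers $c^\lambda z''\le1/2$ are zero.

Finally, we answer the oracle calls with the algorithm of Mulmuley et al. (1987), repeated often enough that all answers are correct with probability at least $2/3$. ∎

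Any deterministic polynomial algorithm for Bipartite Exact Matching makes the algorithms of Theorems 6 and 7 deterministic.

## 6 Classification of Patterns

Let $\mathcal H$ be a class of simple graphs without isolated vertices, taken up to isomorphism. We call $\mathcal H$ *subgraph-closed* if it contains every subgraph without isolated vertices of each of its members. This is a natural requirement, since a fixed arc can be switched off by giving it capacity zero.

**Theorem 8.** *Let $\mathcal H$ be subgraph-closed, and restrict the RobMCF≡ problem to instances whose pattern lies in $\mathcal H$.*

1. *If $\mathcal H$ is finite, the problem is solvable in polynomial time for any number of scenarios.*
2. *Suppose that $\mathcal H$ is infinite and has bounded vertex cover number. Then feasibility is strongly NP-complete for three scenarios. For two scenarios, and also for any number of scenarios with a unique source and a unique sink, feasibility lies in RP, while the optimization problem is NP-hard and has a randomized FPTAS.*
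3. *If $\mathcal H$ has unbounded vertex cover number, feasibility is strongly NP-complete even for two scenarios with a unique source and a unique sink.*

*Proof.* 1. We extend Corollary 2 of Büsing et al. to parallel arcs. The fixed arcs form a bounded number of bundles with a common tail and a common head. In the linear relaxation, require only the total load of each bundle to be integral. Lenstra's algorithm (1983) solves this mixed integer program in polynomial time.

Redistribute the load of each bundle by filling its arcs in order of increasing cost. This makes all loads integral and does not increase the cost. The free arcs can now be completed by an integral minimum cost flow in each scenario, again at no greater cost.

2. The class contains graphs with arbitrarily many edges and bounded vertex covers. Their maximum degree is unbounded, so $\mathcal H$ contains every star. The hardness claims follow from Theorems 3 and 4. The algorithmic claims follow from Theorems 6 and 7, together with Lemma 2 of Büsing et al.

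3. The ends of a maximal matching form a vertex cover. So the members of $\mathcal H$ contain arbitrarily large matchings, and $\mathcal H$ contains every matching. Any instance can be given a matching as its pattern: subdivide each fixed arc into three arcs of the same capacity, and keep only the middle one fixed. This preserves feasibility, so Theorem 2 of Büsing et al. applies. ∎

## 7 Conclusion

For three or more arbitrary scenarios, the polynomial algorithm of Büsing, Koster and Schmitz extends to no infinite subgraph-closed class of patterns, unless P = NP. For two scenarios, or for a unique source and a unique sink, a bound on the number of hubs can take the place of their bound on the number of fixed arcs. It yields randomized polynomial algorithms for feasibility and approximation, although exact optimization becomes NP-hard. Unless NP = RP, no weaker subgraph-closed condition suffices. Removing the randomness for two hubs is equivalent to doing so for Bipartite Exact Matching.

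Two quantitative questions remain. For unit capacities, the exponents in Theorems 2 and 5 differ by three. For binary capacities, the reduction in Theorem 6 has exponent $O(\tau^2)$, and we do not know whether $O(\tau)$ is possible.
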